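# When Do the Learning Dynamics of Self-Supervised Models Have a Closed Form?

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact solutions of linear networks are a main source of insight into learning dynamics. For Self-Supervised Learning (SSL) with orthogonality constraints, Esser, Mukherjee and Ghoshdastidar reduce training to a width independent differential equation driven by a data matrix $C$, and leave this equation unsolved. We determine exactly when it can be solved. A closed form, in a broad sense that allows implicit formulas and any change of time, exists if and only if the embedding is one dimensional, or $C^2$ is a multiple of the identity, or $C$ has spectrum $(\lambda,\dots,\lambda,-3\lambda)$. The last case is solved by elliptic integrals. For two dimensional data and embeddings we show more. Outside the solvable cases no conserved quantity has a closed form, and almost every trajectory is irreducible in the manner of the Painlevé transcendents: no finite sequence of integrations, first order equations, linear systems and matrix Riccati equations produces it. The results also apply to the tied-weight linear autoencoder.

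## 1 Introduction

SSL learns an embedding from pairs of semantically related samples, without labels. Much of what is known about its training comes from linear models, following the example of supervised learning. There, explicit formulas for the whole trajectory explain plateaus, stepwise learning and the role of initialisation (Fukumizu 1998; Saxe et al. 2014; Braun et al. 2022). These formulas mostly rest on an aligned initialisation or on a reduction to a matrix Riccati equation.

Esser et al. (2023) derive the dynamics of linear SSL under orthogonality constraints. They point to its resemblance to Riccati equations, remark that no simple closed form is apparent, and study convergence for one dimensional embeddings. *In this paper we ask for which data and which embedding dimensions these dynamics have a closed form, and we give the complete answer.*

**Linear SSL with orthogonality constraints.** The model is $u(x)=W_2^\top W_1x$, where $W_1\in\mathbb R^{h\times d}$ and $W_2\in\mathbb R^{h\times z}$ have orthonormal columns. Both the contrastive and the non-contrastive loss have the form $\mathcal L=\operatorname{Tr}(W_2^\top W_1CW_1^\top W_2)$, with a symmetric data matrix $C=V\Lambda V^\top$. Put
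$$q=V^\top W_1^\top W_2\in\mathbb R^{d\times z},\qquad Q=qq^\top,\qquad S=-2\Lambda=\operatorname{diag}(s_1,\dots,s_d).$$
By Theorem 2 of Esser et al., gradient flow on the Grassmannian gives
$$\dot q=(2S-SQ-QS)\,q.\tag{1}$$
The matrix $Q$ holds the learned similarities, since $u(x)^\top u(x')=x^\top VQV^\top x'$. It follows
$$\dot Q=2(SQ+QS)-SQ^2-Q^2S-2QSQ.\tag{2}$$
We state our results for $Q$. A formula for $q$ would give one for $Q$, so the negative results hold for $q$ as well.

**Contributions.**

- We solve (2) in three cases. One of them is a sporadic family with a hidden conservation law (Proposition 1).
- For $d=z=2$ and all other data, we show that no conserved quantity has a closed form (Theorem 1).
- In the same setting, we show that almost no trajectory or loss curve can be reduced to linear and first order equations (Theorem 2).
- For all $d$ and $z$, we show that the three solvable cases are the only ones (Theorem 3).

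The proofs are in the appendix.

**Related works.** For $S\succeq0$, equation (1) is the LMSER rule of Xu (1993), that is, gradient flow for a tied-weight linear autoencoder. When $q^\top q=\mathbb I$ it coincides with Oja's flow (Bah et al. 2022), which has an exact solution (Yan et al. 1994). Related analyses use aligned or small initialisation (Simon et al. 2023), whitened inputs (Martin et al. 2026), or large-size limits (Golikov et al. 2026). They do not decide whether a general formula exists.

The closest negative result is that of Park (2024). It rules out Liouvillian solutions for a narrow non-linear network, by showing that a variational equation has a non-solvable Galois group. Our model is linear, and the variational equations we use are solvable, so that criterion gives nothing for them. We also exclude much larger classes of formulas and obtain a necessary and sufficient condition. We know of no earlier result of this kind for a linear network.

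The use of monodromy in complex time goes back to Ziglin (1982), and its higher order version to Morales-Ruiz et al. (2007). Our notion of irreducibility, and the counting of transcendence degrees in Theorem 2, are adapted from Nishioka (1988) and Umemura (1990). The idea that a large family of area preserving maps forces irreducibility is due to Casale (2008); see also Casale and Weil (2018). We give a direct argument that does not use their theory.

**Notation.** $\mathbb I$ is the identity matrix, $\|\cdot\|$ is the operator or Euclidean norm, and a dot denotes $d/dt$. Throughout, $C\ne0$, $1\le z\le d$, and the initial value satisfies $\|q_0\|<1$. For $h\ge d+z$, uniformly random orthogonal weights give $q_0$ a density on this ball. We write $Q(t;q_0)$ for the solution of (2) starting at $q_0q_0^\top$, and $\ell=4\operatorname{Tr}(SQ)=-8\mathcal L$. Multiplying $S$ by a non-zero number only rescales time.

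## 2 The Closed Form of Oja's Flow and its Extension to SSL

### 2.1 Closed Forms

If the first layer is frozen, (1) is replaced by Oja's flow $\dot q=(\mathbb I-Q)Sq$. Then $Q$ satisfies a Riccati equation, with solution
$$Q(t)=e^{tS}Q_0\big[\mathbb I+(e^{2tS}-\mathbb I)Q_0\big]^{-1}e^{tS}.$$
Training the first layer adds the terms $SQ^2+Q^2S$ in (2). To show that these terms rule out any comparable formula, we use a generous class of formulas.

**Definition 1 (Differentially algebraic functions).** An analytic function of several variables is *differentially algebraic* (DA) if the function and its partial derivatives of all orders generate a field of finite transcendence degree over $\mathbb C$. A map is DA if its components are.

Algebraic functions, exponentials, logarithms and powers are DA. So is every function of one variable that satisfies an algebraic differential equation, including the Bessel, hypergeometric, elliptic and Painlevé functions.

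**Lemma 1 (Closure properties).** *DA functions are closed under arithmetic operations, differentiation, composition, inverse and implicit functions, and analytic continuation. Composition includes fixing some of the variables.*

**Definition 2 (Closed form).** The dynamics (2) *have a closed form* if there is an analytic change of time $t=\vartheta(\tau,q_0)$, with $\vartheta(0,q_0)=0$ and $\partial_\tau\vartheta\neq0$, such that
$$(\tau,q_0)\mapsto Q\big(\vartheta(\tau,q_0);q_0\big)$$
is DA for small $\tau$ and for $q_0$ in some non-empty open set.

The formula only has to hold for a short time and on a small set of initialisations. The clock $\vartheta$ need not have a formula at all.

### 2.2 Three Solvable Cases

Suppose that $S=\operatorname{diag}(s_1\mathbb I,s_2\mathbb I)$, and write $Q=\begin{pmatrix}a&b\\ b^\top&c\end{pmatrix}$ in matching blocks. Then (2) becomes
$$\begin{aligned}
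\dot a&=4s_1a(\mathbb I-a)-2(s_1+s_2)\,bb^\top,\\
\dot c&=4s_2c(\mathbb I-c)-2(s_1+s_2)\,b^\top b,\\
\dot b&=2(s_1+s_2)\,b-(3s_1+s_2)\,ab-(s_1+3s_2)\,bc.
\end{aligned}\tag{3}$$
A coupling disappears when the ratio of the two eigenvalues is $-1$, $-3$ or $-1/3$.

**Proposition 1 (Solvable cases).** *The dynamics (2) have a closed form in each of the following cases:*

1. *$z=1$;*
2. *$C^2$ is a multiple of the identity;*
3. *$C$ has spectrum $(\lambda,\dots,\lambda,-3\lambda)$.*

The first two cases are elementary. In the third, $c$ is a scalar and
$$H=\frac{\|b\|^2-c(1-c)}{\|b\|^3}$$
is conserved. In the clock $d\tau=\|b\|\,dt$, the norm $\rho=\|b\|$ satisfies $(d\rho/d\tau)^2=4H\rho^3-4\rho^2+1$. It is therefore an elliptic function for generic $H$.

## 3 SSL Dynamics in Two Dimensions

In this section $d=z=2$. We call the pair $(s_1,s_2)$ *regular* if
$$(s_1-s_2)(s_1+s_2)(s_1+3s_2)(3s_1+s_2)\neq0.$$
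Two distinct eigenvalues of the same sign always form a regular pair. Given a regular pair, we swap the indices if necessary and rescale time, so that
$$4s_1=\sigma+1,\qquad 4s_2=\sigma-1,\qquad \sigma>0,\quad\sigma\ne\tfrac12 .$$

### 3.1 The Dynamics Preserve an Area

Although the loss decreases during training, the flow preserves an area form on a family of surfaces.

**Lemma 2 (Reduction to the plane).** *On the set where $0\prec Q\prec\mathbb I$ and $b\ne0$, the functions*
$$p=a-c,\qquad r=2\sqrt{\det Q\,\det(\mathbb I-Q)},\qquad M=\sqrt{\det Q/\det(\mathbb I-Q)}$$
*are local coordinates. With $f=(M-M^{-1})/2$, they satisfy*
$$\dot p=\tfrac12(1-p^2)-\sigma rfp-\tfrac12r^2f^2,\qquad \dot r=-r(p+\sigma rf),\qquad \dot M=\sigma M.\tag{4}$$
*The flow maps level sets of $M$ to each other and preserves the form $dr\wedge dp/(r\beta)$ on them, where*
$$\beta=4b^2=1-p^2-r(M+M^{-1})+r^2f^2 .$$

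Let $X$ denote the vector field (4), viewed as a derivation of the field $L=\mathbb C(p,r,M)$. The next statement is the core of the paper. Informally, it says that no family of invariant surfaces can be described by finitely many functions.

**Proposition 2 (No invariant surfaces of finite type).** *Let $\mathcal F\supset L$ be a field of finite transcendence degree over $\mathbb C$. Let $\mathsf X$ and $\delta$ be $\mathbb C$-derivations of $\mathcal F$ such that $\mathsf X$ extends $X$ and $[\mathsf X,\delta]\in\mathcal F\mathsf X+\mathcal F\delta$. Then the restriction of $\delta$ to $L$ is an $\mathcal F$-multiple of $X$.*

The proof starts from the explicit solutions $p=\tanh\frac{t-\varphi}{2}$, $r=0$, which have poles in complex time. A nearby trajectory that is continued around a pole does not return to its starting point. The resulting maps do not commute, and they generate too large a family to preserve any such structure. At $\sigma=\frac12$ a coefficient $1-4\sigma^2$ in this computation vanishes. This value is the third case of Proposition 1.

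### 3.2 Conserved Quantities and Single Trajectories

Near any point that is not stationary, the flow has analytic conserved quantities. None of them has a closed form.

**Theorem 1 (No conservation law in closed form).** *Let $d=z=2$ and let $(s_1,s_2)$ be regular. Every DA function on a connected open subset of $\{0\prec Q\prec\mathbb I\}$ that is conserved by (2) is constant.*

Definition 2 concerns the dependence on $q_0$. An integral or a linear system with parameters need not be DA in those parameters, so one might still hope to solve (2) separately for each initialisation. We rule this out too.

**Definition 3 (Reducible functions).** A meromorphic germ in $\tau$ is *reducible* if it lies in the last field of a chain $\mathbb C=K_0\subset\dots\subset K_m$ of fields of germs, each closed under $d/d\tau$, in which every step is of one of two kinds:

- $K_{i+1}$ has transcendence degree at most one over $K_i$;
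- $K_{i+1}$ is generated over $K_i$ by the entries of a solution of a linear system $y'=Ay$, of any size, with coefficients in $K_i$.

The first kind covers algebraic operations, integrals, exponentials and all first order algebraic differential equations. The second covers matrix Riccati equations with variable coefficients, since these can be linearised.

**Theorem 2 (Trajectories are irreducible).** *Let $d=z=2$ and let $(s_1,s_2)$ be regular. For almost every $q_0$ and every local analytic change of time $t=\vartheta(\tau)$, the entries of $Q(\vartheta(\tau);q_0)$ are not all reducible. Likewise, the time $\vartheta(\tau)$ and the loss $\mathcal L(\vartheta(\tau))$ are not both reducible.*

**Remark 1 (No reduction to Riccati equations).** Block diagonal matrices $Q$ evolve block by block. Hence, whenever $d\ge z\ge2$ and $C$ has a regular pair of eigenvalues, there are irreducible trajectories of rank $z$. No reduction of (2) to Riccati equations can then be valid for all initialisations.

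## 4 SSL Dynamics in General Dimension

A formula that holds on an open set of initialisations might fail on the block diagonal ones. We avoid this problem by using the loss itself as the clock. The formula then continues analytically to the blocks, where Theorem 1 applies. One further spectrum, $(\lambda,-3\lambda,-3\lambda)$, needs a separate argument.

**Theorem 3 (Classification).** *The dynamics (2) have a closed form if and only if $z=1$, or $C^2$ is a multiple of the identity, or $C$ has spectrum $(\lambda,\dots,\lambda,-3\lambda)$.*

For additive noise and independent negative samples, the expected data matrix is negative semidefinite. For semidefinite data the classification is particularly simple.

**Corollary 1 (Semidefinite data).** *Let $z\ge2$ and let $C$ be semidefinite. Then (2) has a closed form if and only if $C$ is a multiple of the identity.*

**Remark 2 (Tied autoencoders).** If $S=\mathbb E[xx^\top]$, then (1) is gradient flow on $\frac12\mathbb E\|x-qq^\top x\|^2$. So a tied-weight linear autoencoder with at least two hidden units has closed form dynamics exactly when its inputs are white.

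## 5 Conclusion

With a frozen first layer, linear SSL under orthogonality constraints is exactly solvable for all data. Once both layers are trained and the embedding has two dimensions, it is solvable only for the spectra in Theorem 3. This explains why exact analyses of such models rely on special initialisations, isotropic data or limits. Our results do not restrict asymptotic formulas of that kind.

Two questions remain. Theorem 2 covers almost every initialisation only for $d=z=2$, and we do not prove its analogue in higher dimension. We also do not treat unequal learning rates for the two layers, which interpolate between (1) and Oja's flow.

## Appendix

We prove the statements in the order in which they appear. The monodromy computation used for Proposition 2 is stated separately as Lemma 3.

### Proof of Lemma 1

A map $F$ is DA exactly when there is an $n$ such that any $n+1$ of the partial derivatives of its components satisfy a non-zero polynomial relation over $\mathbb C$. Such relations survive analytic continuation and the substitution of any analytic map.

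The derivatives of $F\circ G$ are polynomials in the functions $(\partial^\alpha F)\circ G$ and $\partial^\alpha G$. The derivatives of positive order of $F^{-1}$ are rational in the functions $(\partial^\alpha F)\circ F^{-1}$. This covers composition and inversion. Arithmetic operations and implicit functions are special cases of these, and differentiation is immediate. ∎

### Proof of Proposition 1

**Case 1.** For $z=1$, equation (1) reads $\dot q=(2-\|q\|^2)Sq-(q^\top Sq)q$. It gives $\frac d{dt}\log(1-\|q\|^2)=-4q^\top Sq$. Hence $y=(1-\|q\|^2)^{-1/4}q$ satisfies $\dot y=(2-\|q\|^2)Sy$. In the clock $d\tau=(2-\|q\|^2)\,dt$ we get $y=e^{\tau S}y_0$. The map $q\mapsto y$ is an algebraic diffeomorphism from the unit ball onto $\mathbb R^d$, so this is a closed form.

**Case 2.** Take $s_1=-s_2=\frac14$ in (3), where one block may be empty. Put $A=\mathbb I-a_0+e^ta_0$ and $B=\mathbb I-c_0+e^{-t}c_0$. Differentiation shows that
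$$a=e^ta_0A^{-1},\qquad c=e^{-t}c_0B^{-1},\qquad b=A^{-1/2}b_0B^{-1/2}.$$

**Case 3.** Take $s_1=\frac14$ and $s_2=-\frac34$. With $\tilde a=a-\frac12\mathbb I$ and $\tilde c=c-\frac12\mathbb I$, equation (3) becomes
$$\dot b=2b\tilde c,\qquad \dot{\tilde c}=3\tilde c^2-\tfrac34\mathbb I+b^\top b,\qquad \dot{\tilde a}=\tfrac14\mathbb I-\tilde a^2+bb^\top.\tag{5}$$
Here $x=\tilde c$ is a scalar, so $b=\rho n$ with a constant unit vector $n$. Both $x^2-\frac14+\rho^2$ and $\rho^3$ have logarithmic derivative $6x$, so their ratio $H$ is conserved. Near a generic initialisation we may use $\rho$ as the clock, with
$$x=\pm\sqrt{H\rho^3-\rho^2+\tfrac14},\qquad dt=\frac{d\rho}{2x\rho}.$$

The last equation in (5) is solved by $\tilde a=\dot YY^{-1}$, where $\ddot Y=(\frac14\mathbb I+\rho^2nn^\top)Y$, $Y(0)=\mathbb I$ and $\dot Y(0)=\tilde a_0$. The components of $Y$ orthogonal to $n$ are combinations of $e^{\pm t/2}$. The component along $n$ is a combination of the two functions $\exp\int\alpha_\pm\,dt$, because
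$$\alpha_\pm=\frac{\rho^2}{x\pm\frac12}\mp\frac12$$
both solve $\dot\alpha=\frac14+\rho^2-\alpha^2$ and are distinct for $H\ne0$.

It remains to see that the elliptic integrals $\int dt$ and $\int\alpha_\pm\,dt$ are DA in $(\rho,H)$. Their $\rho$-derivatives are algebraic. Their $H$-derivatives of all orders are integrals of regular forms on one punctured curve, whose de Rham cohomology is finite dimensional. Modulo algebraic functions, they are therefore linear combinations of finitely many integrals, with coefficients algebraic in $H$. ∎

### Proof of Lemma 2

In an eigenbasis of $Q$, with eigenvalues $x_i$, equation (2) reads
$$\dot Q_{ij}=(x_i+x_j)(2-x_i-x_j)\,S_{ij}.\tag{6}$$
Hence $\frac d{dt}\log\det Q=4\operatorname{Tr}S-\ell=2\sigma-\ell$ and $\frac d{dt}\log\det(\mathbb I-Q)=-\ell$. This gives $\dot M=\sigma M$ and $\dot r=(\sigma-\ell)r$.

Since $\det Q=rM/2$ and $\det(\mathbb I-Q)=r/(2M)$, we have $a+c=1+rf$. Therefore
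$$\ell=\sigma(1+rf)+p,\qquad 4b^2=(1+rf)^2-p^2-2rM=\beta.$$
So $a$, $c$ and $b^2$ are rational in $(p,r,M)$, and the equation for $r$ follows. The equation for $p$ follows from $\dot p=(\sigma+1)a(1-a)-(\sigma-1)c(1-c)$.

Finally, (3) gives $\dot\beta/\beta=-p-2\sigma rf$. Thus
$$\partial_p\dot p+\partial_r\dot r=-2p-3\sigma rf=\tfrac d{dt}\log(r\beta),$$
which is the invariance of the area form. ∎

### Proof of Proposition 2

**Step 1: Return maps.** We consider (4) over $\mathbb C$, with flow $\Phi_\zeta$ in complex time $\zeta$. Introduce coordinates $(t,\varphi,\varepsilon)$ by
$$M=e^{\sigma t},\qquad p=\tanh\tfrac{t-\varphi}2,\qquad r=(1-p^2)\,\varepsilon,$$
and write $\eta=\log\varepsilon$, so that $\partial_\eta=\varepsilon\partial_\varepsilon$. Then $\dot t=1$, $f=\sinh\sigma t$, and
$$\dot\varphi=2\sigma\varepsilon fp+\varepsilon^2f^2(1-p^2),\qquad \dot\eta=-\sigma\varepsilon f(1+p^2)-\varepsilon^2f^2p(1-p^2).\tag{7}$$
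The invariant form is a constant multiple of $\omega^{-1}d\eta\wedge d\varphi$, where $\omega=\beta/(1-p^2)=1+O(\varepsilon)$.

The solution through $(t,\varphi,\varepsilon)=(0,1,0)$ has poles at $\zeta\in1+\pi i+2\pi i\mathbb Z$. Continue $\Phi_\zeta$ along a path that avoids them, from $0$ to a point $\zeta\in2\pi i\mathbb Z$ with $e^{\sigma\zeta}=1$. We call the resulting germ $\Phi$ at $(0,1,0)$ a *return map*. It fixes $t$, moves $\eta$ and $\varphi$ by $O(\varepsilon)$, and preserves the area form.

Let $\mathcal K$ be the field of meromorphic germs in $(t,\varphi)$ at $(0,1)$. On $\mathcal K[[\varepsilon]]$, the operator $\Phi^*-1$ raises the order in $\varepsilon$. So the series $\log\Phi^*$ converges to a formal area preserving vector field, whose lowest term is that of $\Phi-\mathrm{id}$. Since $\partial_\eta$ is invertible on $\varepsilon\mathcal K[[\varepsilon]]$, this field equals
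$$\xi_G=\omega\,(G_\eta\,\partial_\varphi-G_\varphi\,\partial_\eta)$$
for a unique $G\in\varepsilon\mathcal K[[\varepsilon]]$, the *Hamiltonian* of $\Phi$. We say that $G$ has *type* $(m,n)$ if its lowest term is $\varepsilon^m$ times a Laurent polynomial in $e^{\sigma\varphi}$ with complex coefficients and top degree $n$.

**Lemma 3.** *The complex span of the Hamiltonians of return maps contains an element of type $(1,1)$, and an element of type $(1,-1)$ or $(2,-2)$.*

*Proof.* Let $\varphi$ and $\varepsilon$ denote the initial values, and put $P(t)=\tanh\frac{t-\varphi}2$. Write the increments of $\varphi$ and $\eta$ as $\varepsilon A_1+\varepsilon^2A_2+\cdots$ and $\varepsilon B_1+\cdots$. By (7) and $1-P^2=2\dot P$,
$$\dot A_1=2\sigma fP,\qquad \dot B_1=-2\sigma f(1-\dot P),\qquad \dot A_2=2\sigma f(PB_1-\dot PA_1)+2f^2\dot P.$$
The poles of $P$ have residue $2$. Loops around $t=\varphi\pm\pi i$ therefore give Hamiltonians with lowest terms
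$$8\pi i\sigma\,\varepsilon\sinh\sigma(\varphi\pm\pi i).$$
Both have type $(1,1)$. If $2\sigma\notin\mathbb Z$, the two terms are linearly independent, and a combination has type $(1,-1)$.

Now let $2\sigma\in\mathbb Z$. The segment from $\zeta=0$ to $4\pi i$ also gives a return map. Write $\langle\cdot\rangle$ for the mean over this segment, on which
$$P=-1+2\sum_{n\ge1}(-1)^{n-1}e^{n(t-\varphi)}.$$
If $\sigma$ is an integer, then $\langle fP\rangle=(-1)^\sigma e^{-\sigma\varphi}$, and the Hamiltonian has type $(1,-1)$.

If $2\sigma$ is odd, then $\dot A_1$ and $\dot B_1$ contain only half-integer frequencies. So the first order increments vanish, and constants of integration in $A_1$ and $B_1$ do not affect $\langle\dot A_2\rangle$. Drop these constants. Then $\dot A_2$ is a sum of three power series in $e^{t-\varphi}$, multiplied respectively by $e^{2\sigma t}$, $1$ and $e^{-2\sigma t}$.

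The first part has mean zero. The mean of the second is its constant term, which is found by setting $P=-1$. In that case $\dot A_2=B_1\dot B_1$, so this mean is zero too.

For the third part, replace $f$ by $g=-\frac12e^{-\sigma t}$. Then $B_1=2g+2\sigma gP+\sigma A_1$ and $g\dot P=\frac d{dt}(gP+\frac12A_1)$. Integration by parts gives
$$\langle\dot A_2\rangle=\big\langle g^2(4\sigma P+8\sigma^2P^2+2\dot P)\big\rangle=4(1-4\sigma^2)\langle g^2\dot P\rangle=4\sigma(1-4\sigma^2)\,e^{-2\sigma\varphi}.$$
The middle equality uses $\langle g^2\rangle=0$ and $\langle g^2\dot P\rangle=2\sigma\langle g^2P\rangle$. Since $\sigma\ne\frac12$, the Hamiltonian has type $(2,-2)$. ∎

**Step 2: An invariant ideal.** Suppose that Proposition 2 fails. After subtracting a multiple of $\mathsf X$ from $\delta$, we have $\delta M=0$ and $(\delta p,\delta r)\ne0$. Applying the bracket to $M$ shows that $[\mathsf X,\delta]=\mu\delta$ for some $\mu\in\mathcal F$.

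Let $\mathcal R=L[p_j,r_j:j\ge1]$ be the ring of functions on jets of parametrised curves in the level sets of $M$. It carries the derivation $D$ given by $DM=0$, $Dp=p_1$, $Dp_j=p_{j+1}$, and likewise for $r$. Maps and vector fields that respect the level sets act on jets by commuting with $D$. Give $p_j$ and $r_j$ weight $j$. These actions preserve the weight.

On $\mathcal F[y_1,y_2,\dots]$, with $y_j$ of weight $j$, define
$$D|_{\mathcal F}=y_1\delta,\qquad Dy_j=y_{j+1},\qquad \mathsf Xy_j=-D^{j-1}(\mu y_1).$$
Then $[\mathsf X,D]=0$. So the $L$-algebra map from $\mathcal R$ given by $p_j\mapsto D^jp$ and $r_j\mapsto D^jr$ preserves weights and intertwines $X$ with $\mathsf X$. Its kernel $\mathfrak p$ is a graded, $X$-stable prime ideal that does not contain both $p_1$ and $r_1$.

Moreover $\mathfrak p\neq0$. Indeed, the $2k$ variables of order at most $k$ map into $\mathcal F(y_1,\dots,y_k)$, which has transcendence degree $k+O(1)$.

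**Step 3: The Hamiltonians preserve the ideal.** Fix a weight $n$. Choose an $L$-basis $P_1,\dots,P_m$ of the weight $n$ part of $\mathfrak p$, with polynomial coefficients. This space is $X$-stable, so
$$\Phi_\zeta^*P_i\wedge P_1\wedge\dots\wedge P_m=0$$
for small $\zeta$ near a generic point. This identity is holomorphic in $(\zeta,p,r,M)$. By analytic continuation it holds for every return map.

Put $\widehat L=\mathcal K((\varepsilon))\supset L$. The change of coordinates in Step 1 identifies $\widehat L\otimes_L\mathcal R$ with $\widehat L[\eta_j,\varphi_j:j\ge1]$, where $\eta_j=D^j\eta$ and $\varphi_j=D^j\varphi$. We have shown that return maps preserve the ideal $\mathfrak P=\widehat L\otimes_L\mathfrak p$.

The polynomials of weight $n$ in $\eta_j,\varphi_j$ over $\mathcal K[[\varepsilon]]$ form a free module of finite rank. On it $\Phi^*-1$ raises the order in $\varepsilon$, because $D\varepsilon=\varepsilon\eta_1$. Every submodule is closed in the $\varepsilon$-adic topology, so $\log\Phi^*$ preserves $\mathfrak P$ as well. Hence the space
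$$\mathfrak g=\{G\in\varepsilon\mathcal K[[\varepsilon]]:\ \xi_G\mathfrak P\subset\mathfrak P\}$$
contains the two elements from Lemma 3. Call their types $e$ and $e'$.

**Step 4: Brackets give all jets.** The space $\mathfrak g$ is closed under the bracket $\{G,G'\}=\xi_GG'$. If $mn'\ne m'n$, the bracket of types $(m,n)$ and $(m',n')$ has type $(m+m',n+n')$. Since $e$ and $e'$ are linearly independent, every type $ie+je'$ with $i,j\ge1$ occurs in $\mathfrak g$. These types are Zariski dense in $\mathbb C^2$.

Fix $k\ge1$. For $G$ of type $(m,n)$, the vector $(\partial_\eta^i\partial_\varphi^jG)_{1\le i+j\le k+1}$ has leading coefficient proportional to $(m^i(\sigma n)^j)$. By density, we can choose types whose leading coefficients form an invertible matrix. The corresponding determinant over $\widehat L$ has a non-zero leading term. So these vectors span the whole space over $\widehat L$.

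On polynomials in jets of order at most $k$, we can write
$$\xi_G=\sum_{1\le i+j\le k+1}(\partial_\eta^i\partial_\varphi^jG)\,Z_{ij},$$
with derivations $Z_{ij}$ that do not depend on $G$. By the spanning property, each $Z_{ij}$ preserves the part of $\mathfrak P$ of order at most $k$. From $\xi_G\varphi_k=D^k(\omega G_\eta)$ and $\xi_G\eta_k=-D^k(\omega G_\varphi)$ we read off
$$Z_{k+1,0}=\omega\,\eta_1^k\,\partial_{\varphi_k},\qquad Z_{0,k+1}=-\omega\,\varphi_1^k\,\partial_{\eta_k}.$$

**Step 5: Contradiction.** Take a non-zero homogeneous element of $\mathfrak P$ of least order $k$, and among these, one of least degree in $(\eta_k,\varphi_k)$. Since $\mathfrak P$ is a proper ideal, $k\ge1$.

If $k\ge2$, both operators above lower that degree, so both annihilate the element. It then involves neither $\eta_k$ nor $\varphi_k$, which is a contradiction.

So $k=1$, and the element is a binary form of some degree $n$ in $(\eta_1,\varphi_1)$. The operators $\eta_1\partial_{\varphi_1}$ and $\varphi_1\partial_{\eta_1}$ act irreducibly on such forms. Hence $\mathfrak P$ contains all of them, including $p_1^n$ and $r_1^n$. As $\mathfrak P\cap\mathcal R=\mathfrak p$ is prime, both $p_1$ and $r_1$ lie in $\mathfrak p$. This contradicts Step 2. ∎

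### Proof of Theorem 1

Let $H$ be a non-constant conserved DA function. By Lemmas 1 and 2, it is DA in $(p,r,M)$ on some open set. Let $\mathcal F$ be the field generated over $L$ by its partial derivatives, and put $\delta=H_r\partial_p-H_p\partial_r$.

A non-constant function of $M$ alone is not conserved, so $\delta\neq0$. Since $\delta M=0$, the field $\delta$ is not a multiple of $X$. Thus $X$ and $\delta$ span the vector fields that annihilate $H$, and $[X,\delta]$ is one of those. This contradicts Proposition 2. ∎

The same argument applies to $H\in L$. So the only elements of $L$ annihilated by $X$ are the complex numbers.

### Proof of Theorem 2

We use the Wronskian criterion: elements of a differential field are linearly dependent over its constants exactly when their Wronskian vanishes.

**Almost every trajectory is Zariski dense.** The constants of $(L,X)$ are $\mathbb C$. So for each $n$, the Wronskian of the monomials in $(p,r,M)$ of degree at most $n$ is a non-zero Laurent polynomial. Almost every initialisation avoids the zeros of all these Wronskians. Along its trajectory, the components of $\mathbf x=(p,r,M)$ are algebraically independent over $\mathbb C$, so we may identify $\mathbb C(\mathbf x)$ with $L$. In the new clock, $\mathbf x'=\theta X(\mathbf x)$, where $\theta=\vartheta'\ne0$.

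**An intermediate field.** Suppose that the entries of $Q$ are reducible. Concatenating their chains gives a single chain. Along it, the transcendence degree of $K_i(\mathbf x)$ over $K_i$ falls from $3$ to $0$. A step of the first kind lowers it by at most one.

For a step $K_{i+1}=K_i(y)$ with $y'=Ay$, adjoin a square matrix $Z$ of new indeterminates and set $Z'=AZ$. This leaves the transcendence degree of $\mathbf x$ unchanged at both ends of the step. Now $K_{i+1}(Z)$ is generated over $K_i(Z)$ by the entries of $Z^{-1}y$. These have derivative zero and can be adjoined one at a time.

It follows that there is a differential field $F$, of finite transcendence degree over $\mathbb C$, such that $\mathcal F=F(\mathbf x)$ has transcendence degree exactly one over $F$. Let $\delta$ be a non-zero $F$-derivation of $\mathcal F$. It is unique up to a factor.

**Contradiction.** First, $\delta\mathbf x$ is not parallel to $X(\mathbf x)$. Otherwise we could scale $\delta$ so that it extends $X$. By the Wronskian criterion, the monomials in $\mathbf x$ would then be linearly independent over $F\subset\ker\delta$, which is false.

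The vector $\delta\mathbf x$ spans the tangent line of the curve over $F$ with generic point $\mathbf x$. So there is a polynomial $P$ over $F$ with $P(\mathbf x)=0$ and $\nabla P(\mathbf x)\cdot X(\mathbf x)\ne0$. Differentiating $P(\mathbf x)=0$ in $\tau$ shows that $\theta\in\mathcal F$. Thus $d/d\tau$ preserves $\mathcal F$.

The bracket $[d/d\tau,\delta]$ vanishes on $F$, so it is a multiple of $\delta$. Now $\mathsf X=\theta^{-1}d/d\tau$ and $\delta$ contradict Proposition 2.

**The loss curve.** Suppose that $t$ and $\ell$ are both reducible. Then so are $M$ and $r$, which solve $\dot M=\sigma M$ and $\dot r=(\sigma-\ell)r$. So is $p=\ell-\sigma(1+rf)$, and hence so is $Q$. We have just excluded this. ∎

### Proof of Theorem 3

Sufficiency is Proposition 1. For necessity, let $z\ge2$ and suppose that a closed form exists.

**Step 1: The loss as a clock.** By (6), $\dot\ell>0$ on the set $\mathcal U=\{q:\|q\|<1,\ Sq\ne0\}$. This set is connected, because the subspace $Sq=0$ has codimension at least $z\ge2$.

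For $q_0\in\mathcal U$, let $\Psi(\tau,q_0)$ be the point of the trajectory at which $\ell$ has changed by $\tau$. This map is analytic on a connected neighbourhood of $\{0\}\times\mathcal U$. On an open subset it is obtained from the closed form by the implicit function theorem. By Lemma 1 it is DA everywhere.

Zero rows and zero columns of $q$ stay zero under (1). By restriction, $\Psi$ is therefore DA for the system formed by any subset of the eigenvalues, not all zero, with embedding dimension two.

**Step 2: Pairs of eigenvalues.** Restrict to two eigenvalues and take $q_0=Q^{1/2}$. Near any fixed $Q_*$ with $0\prec Q_*\prec\mathbb I$, the map
$$Q\mapsto\Psi\big(\ell(Q_*)-\ell(Q),\,Q^{1/2}\big)$$
is DA, non-constant and conserved. By Theorem 1, no pair of eigenvalues is regular.

Any two distinct eigenvalues thus have strictly opposite signs, so there are at most two distinct values. Either $C^2$ is a multiple of the identity, or the values are $\lambda$ and $-3\lambda$. It remains to show that $-3\lambda$ is not repeated.

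**Step 3: A repeated eigenvalue $-3\lambda$ gives a DA integral.** If it is repeated, restrict to $S=\frac14\operatorname{diag}(1,-3,-3)$ and $z=2$. Take $q_0$ with blocks $bc^{-1/2}$ and $c^{1/2}$, so that $(b,c)$ ranges over an open set.

Let $\rho=\|b\|$. In the moving orthonormal frame whose first vector is $b^\top/\rho$, write $\tilde c=\begin{pmatrix}x&y\\ y&w\end{pmatrix}$, and put $v=y^2$. By (5) the frame rotates with angular speed $2y$, and
$$\dot\rho=2x\rho,\quad \dot x=3x^2+\rho^2+7v-\tfrac34\gamma^2,\quad \dot w=3w^2-v-\tfrac34\gamma^2,\quad \dot v=(2x+10w)v,\tag{8}$$
with $\gamma=1$. By Step 1 and Lemma 1, the flow of (8) in the clock $\log\rho$ is DA near some point.

The scaling $(\rho,x,w,v)\mapsto(\gamma\rho,\gamma x,\gamma w,\gamma^2v)$ carries this flow to the one with parameter $\gamma$. For short clock times, the flows depend holomorphically on $\gamma\in\mathbb C$ and on complex initial data with $x\neq0$, which form a connected set. By Lemma 1, the flow with $\gamma=0$ is DA.

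For $\gamma=0$, system (8) has the solutions
$$v=0,\qquad w=-\frac1{3(t+\kappa)},\qquad \rho=1+\mu^2,\qquad x=\mu\rho,$$
where $\kappa>0$, $\dot\mu=(1+\mu^2)^2$ and $\mu(0)=1$. Along them, the first variation of $v$ is proportional to $\rho\,(t+\kappa)^{-10/3}$. Also, $H=(x^2+\rho^2)/\rho^3$ satisfies $\dot H=14xv/\rho^3$. Differentiating $H$ with respect to the initial value of $v$ shows that
$$J(t,\kappa)=\int_0^tg(t')\,(t'+\kappa)^{-10/3}\,dt',\qquad g=\frac{\mu}{1+\mu^2},$$
is DA in $(t,\kappa)$.

**Step 4: The integral is not DA.** We use the Kolchin–Ostrowski theorem (Kolchin 1968). It states that if primitives of elements of a differential field $E$ of meromorphic germs, with $\mathbb C\subset E$, are algebraically dependent over $E$, then a non-trivial complex linear combination of them lies in $E$.

Fix $\kappa$, and put $T=t+\kappa$, $k=\mathbb C(\mu)$ and $E=k(T^{1/3})$. Since $2t=\arctan\mu+g+\text{const}$, the function $T$ is transcendental over $k$. Integration by parts shows that, modulo $E$, the function $\partial_\kappa^jJ$ is a non-zero multiple of $\int g^{(j+3)}T^{-1/3}dt$. As $J$ is DA, these primitives are algebraically dependent over $E$.

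For $j\ge1$, the derivative $g^{(j)}$ is a polynomial in $\mu$ of degree $3j-1$. So there is a non-constant $G\in\mathbb C[\mu]$ such that $GT^{-1/3}$ has a primitive in $E$. Differentiation preserves each summand of $E=\bigoplus_{i=0}^2k(T)\,T^{-i/3}$. We may therefore take the primitive to be $RT^{-1/3}$ with $R\in k(T)$, and then
$$\dot R-\frac R{3T}=G.$$

A pole of $R$ at $T=\alpha\ne0$, with $\alpha$ algebraic over $k$, would give $\dot R$ a pole of higher order, because $\dot\alpha\neq1$. So there is no such pole. At $T=0$, a lowest term $R_mT^m$ contributes $(m-\frac13)R_mT^{m-1}$, which forces $m\ge1$. Hence $R=\sum_{m=1}^nR_mT^m$, with $R_m\in k$ and $R_n\ne0$.

Comparing coefficients of $T^n$ shows that $R_n$ is constant. If $n\ge2$, then $\dot R_{n-1}=-(n-\frac13)R_n$, which puts $t$ in $k$. If $n=1$, then $G=\frac23R_1$ is constant. Both are impossible, so $-3\lambda$ is a simple eigenvalue. ∎

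### Proof of Corollary 1

For $z\ge2$, every matrix listed in Theorem 3 is either a multiple of the identity or indefinite. ∎
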